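# An Approximation Scheme for Microgrid Revenue Maximization with Any Number of EV Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid that charges electric vehicles (EVs) in several parking stations must respect a peak limit in each station and a global limit on their sum. Alinia, Hajiesmaili and Crespi studied revenue maximization in this setting when all EVs are present at the start and pay only for a full charge. The approximation ratio they state exceeds $m+1$ for $m$ stations, and it is unbounded when deadlines are tight or charging rates approach the local limits. We give a deterministic $(1+\varepsilon)$-approximation for the same problem, for every fixed $\varepsilon>0$. Its running time is polynomial in the numbers of EVs, stations and time slots and in the bit length of the data. It meets all peak limits exactly and needs no assumption on slackness or charging rates. We also prove that the problem is APX-hard when the number of time slots is written in binary, and that it has no efficient approximation scheme unless FPT = W[1].

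## I. Introduction

EV charging is a large electrical load, but it can be deferred. An operator with limited capacity can therefore gain by choosing both which EVs to serve and when to serve them.

### A. Peak Limits in Microgrids

Large electricity customers are billed partly by their peak demand. A microgrid owner thus has reason to cap the total charging power in every time slot. The equipment of each parking station imposes a further, local cap.

### B. EV Charging Scheduling under a Global Limit

If the local caps sum to at most the global cap, the stations can be scheduled separately. Otherwise they compete for power, and the best division changes over time. An EV pays only when fully charged, so a small error in that division can forfeit its entire value.

Alinia, Hajiesmaili and Crespi [1] formulated this problem and proposed a primal-dual algorithm, SCS. Their main theorem states the ratio
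$$1+\sum_{j=1}^m\frac{C_j}{C_j-K_j}\cdot\frac{s}{s-1}.$$
Here $C_j$ is the local limit of station $j$, $K_j$ is the largest charging rate there, and $s$ is the slackness of the deadlines. The bound requires $s>1$ and $K_j<C_j$.

### C. Problem and Contributions

We work in the offline model of [1], with $T$ time slots and all EVs available from the first slot.

- We replace the ratio above by $1+\varepsilon$, for every fixed $\varepsilon>0$ (Theorem IV.1). The algorithm is deterministic and runs in time polynomial in $T$ and the input length. The number of stations is part of the input, the global limit may be binding, and $s=1$ and $K_j\ge C_j$ are allowed.
- Like SCS, the algorithm works slot by slot. We show that polynomial dependence on $T$ cannot be improved to polynomial dependence on $\log T$ unless P = NP. This holds for every fixed $s$, even with $K_j<C_j$ (Theorem V.1).
- The exponent of the running time must depend on $\varepsilon$ unless FPT = W[1] (Theorem V.2).

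Our exponent grows very quickly with $1/\varepsilon$. The results concern approximability, and we make no claim of practical speed.

### D. Paper Organization

Section II discusses earlier work. Section III gives the model and characterizes feasibility. Section IV presents and analyzes the algorithm. Section V proves the hardness results, and Section VI concludes.

## II. Related Work

### A. Scheduling in a Single Station

The single-station problem is that of scheduling deadline-sensitive malleable jobs with capacity $C$ and rates at most $K$. Jain et al. [2] obtained the ratio $\frac{C}{C-K}\cdot\frac{s}{s-1}$. Wu and Loiseau [3] improved it to $\frac{s}{s-1}$, and Guo and Shen [4] obtained $\frac{C}{C-K}$. Both papers characterize feasibility and give exact algorithms that are exponential in the number of deadlines or slots. Lemma III.1 extends their characterization to several stations, using a flow network of the kind introduced by Horn [5].

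### B. Scheduling in Multiple Stations

The closest work is [1] and its continuation by Alinia et al. [6]. The latter also treats partial charging and online arrivals, which we do not consider. We know of no earlier approximation scheme for the all-or-nothing problem with both local and global limits.

Several of our tools come from other packing problems. Scaling values [7] and guessing the most valuable items [8] are standard for knapsack. Grandoni et al. [9] showed, for unsplittable flow on a path, how discarding a little value creates slack relative to which few tasks are large. We adapt that idea to the load curves of whole stations. Lemma IV.2 is in the spirit of Frank and Tardos [10]. Our pruning rule draws on the random rounding of dynamic programming states by Lampis [11] and on barrier potentials as used in [12]. We prove all the versions that we need.

## III. System Model

There are $n$ EVs, $m$ stations and slots $1,\dots,T$. EV $i$ is parked in station $P(i)$. It has a value $v_i$, a demand $D_i$, a deadline $d_i\le T$ and a maximum rate $k_i$, with $D_i\le k_id_i/s$ for some $s\ge1$. We use only $D_i\le k_id_i$. In each slot, station $j$ may draw at most $C_j$, and all stations together at most $C_{\rm total}$.

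Values, demands, rates and limits are positive integers written in binary. We delete empty stations, so $m\le n$, and we put $N=n+T$. For a set $S$ of EVs, $S_j$ is its part in station $j$ and $v(S)$ is its total value.

### A. Problem Formulation

A set $S$ is *feasible* if there are amounts $y_i(t)\in[0,k_i]$, for $i\in S$ and $t\le d_i$, that respect all peak limits and satisfy $\sum_t y_i(t)=D_i$. We seek a feasible set of maximum value OPT.

A *curve* is a nondecreasing function $F$ on $\{0,\dots,T\}$ with $F(0)=0$. The *rate* of a function $F$ in slot $t$ is $F(t)-F(t-1)$. Write $x^+=\max\{x,0\}$. The energy that EV $i$ must receive by time $\tau$ is the curve
$$f_i(\tau)=\big(D_i-k_i(d_i-\tau)^+\big)^+ .$$
Let $F_S=\sum_{i\in S}f_i$. For curves $F$ and $\Gamma$, define
$$(\operatorname{hull}_\Gamma F)(\tau)=\max_{\tau\le\tau'\le T}\big[F(\tau')-\Gamma(\tau')+\Gamma(\tau)\big].$$
This is the least function $g\ge F$ whose rate never exceeds that of $\Gamma$. It satisfies $g(T)=F(T)$ and
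$$g(t-1)=\max\{F(t-1),\ g(t)-\Gamma(t)+\Gamma(t-1)\},\tag{1}$$
so it is nonnegative and nondecreasing. The *profile* $g_j^S$ of station $j$ is the hull of $F_{S_j}$ with respect to $\Gamma(\tau)=C_j\tau$.

**Lemma III.1.** *A set $S$ is feasible if and only if $\sum_j g_j^S(\tau)\le C_{\rm total}\,\tau$ for $\tau=0,\dots,T$. A schedule can then be found by one maximum flow computation.*

*Proof.* In any schedule, the cumulative consumption of station $j$ is at least $F_{S_j}$ and has rate at most $C_j$. It is therefore at least $g_j^S$, which proves necessity.

For sufficiency, build a network with these arcs:

- from the source to each $i\in S$, of capacity $D_i$;
- from $i$ to $(P(i),t)$ for $t\le d_i$, of capacity $k_i$;
- from $(j,t)$ to $t$, of capacity $C_j$;
- from $t$ to the sink, of capacity $C_{\rm total}$.

Consider a cut. Let $X$ be the set of slots $t$ on its source side, and $X_j$ the set of $t$ with $(j,t)$ on that side. Put $\tau=|X|$ and $\tau_j=|X\cup X_j|$. The arcs at an EV $i$ of station $j$ contribute at least $\min\{D_i,k_i(d_i-\tau_j)^+\}=D_i-f_i(\tau_j)$. So the capacity of the cut is at least
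$$\sum_{i\in S}D_i+C_{\rm total}\tau-\sum_j\big[F_{S_j}(\tau_j)-C_j(\tau_j-\tau)\big]\ \ge\ \sum_{i\in S}D_i .$$
The max-flow min-cut theorem gives a schedule. ∎

A *budget* is a nonnegative rational function on $\{0,\dots,T\}$ that vanishes at $0$. For budgets $U,u$ and a set $E$ of EVs, consider the problems
$$Z(U):\quad\max\ v(S)\quad\text{s.t.}\quad\textstyle\sum_j g_j^S\le U,$$
$$Z_0(E,u):\quad\max\ v(S)\quad\text{s.t.}\quad S\subseteq E,\ F_S\le u.$$
Our problem is $Z(U)$ with $U(\tau)=C_{\rm total}\tau$. Problem $Z_0(E,u)$ is the special case of $Z(u)$ in which each $i\in E$ has its own station with limit $k_i$, because the profile of that station is $f_i$ when $i$ is chosen.

Finally, a function has *order $q$* if there are $q$ numbers such that each of its values is an integer combination of them, with coefficients of absolute value at most $N^q$. The budget $C_{\rm total}\tau$ has order 1.

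## IV. Scheduling Algorithm

### A. PBS Algorithm

The *Peak Budget Sharing* (PBS) algorithm solves $Z(U)$ approximately, given a subroutine for $Z_0(E,u)$ with $E$ inside one station. It guesses a constant number of EVs and lists polynomially many possible shares of the remaining budget. The subroutine finds what each station can earn from each share. A dynamic program then picks one share per station.

Fix a rational $\varepsilon\in(0,1/10]$ and a bound $q_0\ge1$ on the order of $U$. Throughout, $O(\cdot)$ hides factors that depend on $\varepsilon$ and $q_0$. Set
$$q_{l+1}=11q_l^2,\qquad \bar q=q_{\lceil2/\varepsilon\rceil},\qquad G(q)=q\cdot q!\,N^{q^2},\qquad \eta=\frac1{2nG(5\bar q)},$$
$$\kappa=16(20\bar q+1),\qquad \delta=\frac{\varepsilon}{4\kappa},\qquad Q=\lceil21/\delta\rceil .$$

**Residual instance.** Write $(\operatorname{env}r)(\tau)=\min_{\tau'\ge\tau}r(\tau')$ for the largest nondecreasing function below $r$. For a set $H$ that is feasible for $Z(U)$, define the curves
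$$\Gamma_j(\tau)=C_j\tau-g_j^H(\tau),\qquad U_H=\operatorname{env}\Big(U-\sum_jg_j^H\Big).$$
For $S$ disjoint from $H$, let $\hat g_j^S=\operatorname{hull}_{\Gamma_j}F_{S_j}$. Then
$$g_j^{H\cup S}=g_j^H+\hat g_j^S.\tag{2}$$
Indeed, the right side at $\tau$ is the maximum of $F_{S_j}(\tau')+F_{H_j}(\tau'')-C_j(\tau''-\tau)$ over $\tau\le\tau'\le\tau''$. By monotonicity, it is attained with $\tau'=\tau''$.

For a budget $u$, the definition of the hull also gives
$$\hat g_j^S\le u\iff F_{S_j}\le u^j,\qquad u^j(\tau'):=\min_{0\le\tau\le\tau'}\big[u(\tau)+\Gamma_j(\tau')-\Gamma_j(\tau)\big].\tag{3}$$

Define the set of relevant *levels*
$$\mathcal L=\Big\{h\in\mathbb Z:\ \frac{\eta\,U_H(\tau)}{2n}\le2^h\le2U_H(\tau)\text{ for some }\tau\Big\}.$$
Let $L=|\mathcal L|$ and $B=c_0L$, where the constant $c_0=c_0(\varepsilon,q_0)$ is fixed in the proof of Lemma IV.5.

**Templates.** A *ramp* is a curve $R(\tau)=\min\{D,(\mu\tau-\nu)^+\}$ with real $D,\mu,\nu\ge0$. A *template* splits $U_H$ into rounded ramps $\varphi_1,\dots,\varphi_A$, each to be given to at most one station, and a divisible remainder $r$. These functions are defined on $\{1,\dots,T\}$.

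> **Algorithm 1: BuildTemplates**$(U_H)$. Carry out the following for all possible choices.
>
> 1. Choose $A\ge0$, levels $h_1\ge\dots\ge h_A$ in $\mathcal L$, and positive integers $b_1,\dots,b_A$ with sum at most $B$. Put $r_0=U_H$.
> 2. For $a=1,\dots,A$:
>    - Put $e_a=2^{h_a-b_a}$ and $M_a=2^{h_a+b_a}$.
>    - Group the times into *cells* by the value of $\lfloor\min\{r_{a-1}(\tau),M_a\}/e_a\rfloor$. Let $\bar\tau$ be the last time in the cell of $\tau$.
>    - Choose a function $\varphi_a(\tau)=e_a\lceil R(\bar\tau)/e_a\rceil$, where $R$ is a ramp with $D\le M_a$.
>    - Put $r_a=\operatorname{env}(r_{a-1}-\varphi_a)$. Abandon this choice if $r_a$ takes a negative value.
> 3. Output $(\varphi_1,\dots,\varphi_A,r)$ with $r=r_A$.

Every template satisfies
$$\sum_a\varphi_a+r\le U_H.\tag{4}$$

**Requests.** Let $\mathbb F=\{0\}\cup\{l2^h/Q:h\in\mathcal L,\ l=1,\dots,Q\}$. Round the values of $r$ down to $\mathbb F$. The maximal intervals on which the result is constant and positive are the *periods*. Let $c_\ell$ be its value on period $\ell$.

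A *request* consists of a set $I\subseteq\{1,\dots,A\}$ and a nondecreasing sequence of numbers $x_\ell\in\mathbb F$, one per period, with $x_\ell\le c_\ell$. Its *share* $u$ is $\sum_{a\in I}\varphi_a$, increased by $x_\ell$ on period $\ell$, with $u(0)=0$. Its *vector* is the indicator vector of $I$ followed by the numbers $x_\ell/c_\ell$. Let $\Delta$ be the dimension of these vectors.

**Selection.** Suppose each station $j$ has a list of options, each with a value and a vector in $[0,1]^\Delta$. A *selection* takes one option from each list processed so far. Its *load* is the sum of their vectors.

Put $b^\circ=\lceil\log_2Q\rceil+1$. A *label* is a pair $(b,z)$ such that $b\in\mathbb Z_{\ge0}^\Delta$, $\sum_\ell b_\ell\le(b^\circ+10)\Delta$, and each $z_\ell\in(0,2)$ is a multiple of $4^{-b_\ell-1}$.

> **Algorithm 2: Select.**
>
> 1. Store the empty selection.
> 2. For $j=1,\dots,m$:
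>    - Extend every stored selection by every option of station $j$.
>    - For each total value and each label $(b,z)$, consider the extensions of that value whose load $y$ satisfies $y_\ell<z_\ell$ for all $\ell$. If there are any, mark one that minimizes $\sum_\ell2^{-b_\ell}/(z_\ell-y_\ell)$.
>    - Store only the marked selections.
> 3. Return the stored selections.

> **Algorithm 3: PBS**$(U)$.
>
> 1. For each $H$ with $|H|\le\bar q$ that is feasible for $Z(U)$, and each template for $U_H$:
>    - For each station $j$ and each request, with share $u$, run the subroutine on $Z_0(E,u^j)$, where $E$ is the set of EVs of station $j$ outside $H$. The returned set, with its value and the vector of the request, is an option of station $j$.
>    - Run Select. For each returned selection, record the union of its sets with $H$.
> 2. Return the most valuable recorded set that is feasible for $Z(U)$.

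**The complete algorithm.** Discard every EV that is infeasible on its own. Replace each value by $\lfloor nv_i/(\varepsilon v_{\max})\rfloor$, where $v_{\max}$ is the largest remaining value. Run PBS with $U(\tau)=C_{\rm total}\tau$.

Each call to $Z_0(E,u^j)$ is answered by an inner run of PBS, in which every EV has its own station. The subroutine of the inner run sees at most one EV and solves its problem exactly. The numbers $n$ and $N$ keep their original values in inner runs. The final set is scheduled by Lemma III.1.

### B. Analysis

**Theorem IV.1.** *For every fixed rational $\varepsilon\in(0,1/10]$, the complete algorithm returns a feasible schedule with revenue at least $(1-9\varepsilon)\mathrm{OPT}$. It is deterministic and runs in time polynomial in $n$, $T$ and the bit length of the input.*

Rescaling $\varepsilon$ gives the ratio $1+\varepsilon$. The proof first finds a guess $H$ that leaves a small relative margin $\eta$ (Lemma IV.3). It then writes station profiles as sums of ramps (Lemma IV.4) and shows that a near-optimal solution fits a template (Lemma IV.5). Lemma IV.6 shows that Select finds an equally valuable division of that template.

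**Lemma IV.2.** *The positive values of a function of order $q$ are covered by at most $q$ intervals of the form $[y,G(q)y]$.*

*Proof.* Cover the values greedily from the top. If $q$ intervals do not suffice, there are positive values $z_0,\dots,z_q$ with $z_l>G(q)z_{l+1}$ for all $l<q$. Their $q+1$ coefficient vectors are linearly dependent. Cramer's rule gives a nontrivial integer relation $\sum_l\mu_lz_l=0$ with $|\mu_l|\le q!\,N^{q^2}$. The first index with $\mu_l\ne0$ satisfies $l<q$ and $z_l\le G(q)z_{l+1}$, a contradiction. ∎

**Lemma IV.3.** *Let $S^*$ be optimal for $Z(U)$. There are disjoint sets $H,S^\circ\subseteq S^*$ with $|H|\le\bar q$,*
$$v(H\cup S^\circ)\ge(1-\varepsilon)v(S^*)\qquad\text{and}\qquad\sum_j\hat g_j^{S^\circ}\le(1-\eta)U_H .$$

*Proof.* Rank the EVs of $S^*$ by decreasing value, and the stations by decreasing $v(S_j^*)$. For $0\le l<\lceil2/\varepsilon\rceil$, add up the values of the EVs and of the stations whose ranks lie in $(q_l,q_{l+1}]$. These sums total at most $2v(S^*)$, so one of them is at most $\varepsilon v(S^*)$. Put $q=q_l$ for that $l$.

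Let $H$ consist of the first $q$ EVs, or all of them if there are fewer. Let $J$ consist of the first $q$ stations and the stations of the EVs in $H$, so $|J|\le2q$.

For every $\tau$ and all times $\tau_j\ge\tau$ ($j\in J$), feasibility of $S^*$ gives
$$\sum_{j\in J}\sum_{i\in S_j^*\setminus H}f_i(\tau_j)+\sum_{j\notin J}g_j^{S^*}(\tau)\ \le\ \rho:=U(\tau)+\sum_{j\in J}\big[C_j(\tau_j-\tau)-F_{H_j}(\tau_j)\big].\tag{5}$$
The left side has at most $n$ nonzero terms. The function $\rho$ has order $5q$: use the numbers that generate $U$, the $C_j$ for $j\in J$, and the $D_i,k_i$ for $i\in H$. Cover its positive values by at most $5q$ intervals $[y,G(5q)y]$.

For each such $y$, make the following deletions whenever a candidate exists. All choices refer to the original set $S^*$.

- In each station $j\in J$, delete an EV of $S_j^*\setminus H$ whose curve $f_i$ is the first to reach $y/(2n)$.
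- Among the stations outside $J$, empty one whose profile is the first to reach $y/(2n)$.

Let $S^\circ$ be what remains of $S^*\setminus H$. We deleted at most $10q^2$ individual EVs and at most $5q$ stations, all of rank greater than $q$. Since $q_{l+1}-q_l\ge10q^2$, the loss is at most $\varepsilon v(S^*)$.

Consider an inequality (5) with $\rho\in[y,G(5q)y]$. If some term on its left is at least $y/(2n)$, then by monotonicity so is a deleted term. Otherwise the left side is at most $y/2$. In both cases the left side after deletion is at most $\rho-y/(2n)\le(1-\eta)\rho$. The bound $(1-\eta)\rho$ also holds when $\rho=0$.

Now choose each $\tau_j$ to attain the maximum that defines $g_j^{H\cup S^\circ}(\tau)$. Then
$$U(\tau)-\sum_jg_j^{H\cup S^\circ}(\tau)\ \ge\ \eta\rho\ \ge\ \eta\Big(U(\tau)-\sum_jg_j^H(\tau)\Big).$$
By (2), $\sum_j\hat g_j^{S^\circ}\le(1-\eta)(U-\sum_jg_j^H)$. The left side is nondecreasing, so we may apply env to the right side. ∎

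A *basic ramp* is a curve that has a constant rate on an interval of slots and rate zero elsewhere. It is a ramp. Each $f_i$ is a sum of two basic ramps: one for the slots with rate $k_i$, and one for a possible partial slot before them.

**Lemma IV.4.** *Let $\Gamma$ be a curve whose rate is constant on each of $p$ intervals that partition the slots. Let $g=\operatorname{hull}_\Gamma F_E$, and suppose $g(0)=0$. Then $g$ is a sum of basic ramps $R$ such that, for all $\tau$ and all $y>0$,*
$$\sum_R\min\{R(\tau),y\}\le(2p+8)\sum_{i\in E}\min\{f_i(\tau),y\}+(4p+2)\min\{g(\tau),y\}.$$
*If $p=1$, at most $10|E|$ of these ramps are nonzero.*

*Proof.* Write $F=F_E$ as a sum of $2|E|$ basic ramps, called *input ramps*. Call $\tau$ a *contact* if $g(\tau)=F(\tau)$. Both $0$ and $T$ are contacts. The contacts and the endpoints of the $p$ intervals cut the slots into *segments* $(\alpha,\beta]$.

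Let $c$ be the rate of $\Gamma$ on a segment. By (1), $g$ has rate $c$ in every slot of the segment except the first, where it has some rate $c'\le c$. So the part of $g$ on a segment is a sum of two basic ramps.

Call a segment *closed* if both its ends are contacts. Only the first and last segments of an interval can fail to be closed. For these at most $2p$ segments, use the two ramps just described.

In the first slot of a closed segment, $F$ has rate at most $c'$, because $g(\alpha)=F(\alpha)$ and $g\ge F$. Subtract from the rate of $g$ the rates of all input ramps that span the segment. What remains is nonnegative and forms two *remainder ramps*. The functions $g$ and $F$ grow equally over the segment. Hence the total height of the remainder ramps equals the growth there of the input ramps that have an endpoint strictly inside the segment.

Within one of the $p$ intervals, the closed segments spanned by an input ramp are consecutive. Its subtracted parts there merge into one basic ramp, which lies below the input ramp. This completes the decomposition.

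Fix $\tau$ and $y$. Let $\Sigma\le2\sum_i\min\{f_i(\tau),y\}$ be the sum of $\min\{R(\tau),y\}$ over the input ramps. The merged ramps contribute at most $p\Sigma$. Each input ramp has two endpoints, so the remainder ramps of segments that end by time $\tau$ contribute at most $4\Sigma$. Any other ramp that is positive at $\tau$ belongs to a segment that is not closed or has $\alpha<\tau<\beta$. There are at most $4p+2$ such ramps, and each is at most $g$. This proves the inequality.

If $p=1$, all segments are closed. There are then at most $2|E|$ merged ramps and $8|E|$ nonzero remainder ramps. ∎

**Lemma IV.5.** *Let $H$ and $S^\circ$ be as in Lemma IV.3. There are a set $S\subseteq S^\circ$ with $v(S)\ge(1-3\varepsilon)v(S^\circ)$, a template for $U_H$, and a request $(I_j,x_j)$ for each station $j$, such that:*

1. *$\hat g_j^S$ is at most the share of request $j$;*
2. *the sets $I_j$ are disjoint;*
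3. *$\sum_jx_{j\ell}\le(1-1/Q)c_\ell$ for every period $\ell$.*

*Proof.* **Step 1: attributing the profiles to EVs.** Fix a station $j$ and interpolate the $f_i$ linearly. Let $\pi_j(\tau)$ be the largest point of $[0,T]$ at which $F_{S_j^\circ}$ equals $\hat g_j^{S^\circ}(\tau)$. Then $\pi_j$ is nondecreasing and $\pi_j(\tau)\ge\tau$. The functions $Y_i=f_i\circ\pi_j$, for $i\in S_j^\circ$, are nondecreasing, satisfy $Y_i\ge f_i$, and sum to $\hat g_j^{S^\circ}$.

For any $S\subseteq S^\circ$, the sum $\sum_{i\in S_j}Y_i$ dominates $F_{S_j}$ and has rate at most that of $\Gamma_j$. Therefore
$$\hat g_j^S\le\sum_{i\in S_j}Y_i.\tag{6}$$

Apply Lemma IV.4 with $p=1$ to $g_j^H$. It shows that the rate of $\Gamma_j$ has at most $20\bar q+1$ constant pieces. Apply the lemma again to $\hat g_j^S$, and use (6), $f_i\le Y_i$ and $6p+10\le16p$. We obtain a family $\mathcal R$ of ramps, each belonging to a station, such that those of station $j$ sum to $\hat g_j^S$ and, for all $h\in\mathbb Z$,
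$$\sum_{R\in\mathcal R}\min\{R(\tau),2^h\}\le\kappa W_h(\tau),\qquad W_h(\tau):=\sum_{i\in S^\circ}\min\{Y_i(\tau),2^h\}.\tag{7}$$

**Step 2: creating slack.** Obtain $S$ by deleting each EV of $S^\circ$ independently with probability $\varepsilon$. Put
$$\sigma=\eta U_H+\sum_{i\in S^\circ\setminus S}Y_i .$$
This function is nondecreasing. By (6) and Lemma IV.3,
$$\sum_{R\in\mathcal R}R+\sigma\le U_H.\tag{8}$$
Let $t_h$ be the last time $\tau\ge1$ with $\sigma(\tau)<\frac\varepsilon4W_h(\tau)$, or $0$ if there is none. It is nondecreasing in $h$. Put $\omega_h=W_h(t_h)/2^h$.

We claim that $\mathbb E\,\omega_h^2=O(1)$. For $x\ge1$, let $\tau_x$ be the first time at which $W_h\ge x2^h$. This time does not depend on the deletions. If $x\le\omega_h<2x$, then $\tau_x$ exists and $\tau_x\le t_h$, so
$$X:=\sum_{i\in S^\circ\setminus S}\min\{Y_i(\tau_x)/2^h,1\}\le\sigma(t_h)/2^h<\varepsilon x/2 .$$
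Now $X$ is a sum of independent variables in $[0,1]$, with mean at least $\varepsilon x$. The Chernoff bound $\Pr[X<\frac12\mathbb EX]\le\exp(-\mathbb EX/8)$ shows that the event has probability at most $\exp(-\varepsilon x/8)$. Hence
$$\mathbb E\,\omega_h^2\le1+\sum_{l\ge0}4^{l+1}\exp(-\varepsilon2^l/8)=O(1).$$

Two applications of Markov's inequality, each failing with probability at most $1/3$, give an outcome with
$$v(S)\ge(1-3\varepsilon)v(S^\circ),\qquad\sum_{h\in\mathcal L}(1+\omega_h^2)=O(L).\tag{9}$$
Fix this outcome. Note that $t_h\ge1$ implies $U_H(t_h)>0$ and
$$n2^h\ge W_h(t_h)>\sigma(t_h)\ge\eta U_H(t_h).\tag{10}$$
In particular, $t_h=0$ for all sufficiently small $h$.

**Step 3: separating the large parts.** Call a ramp $R\in\mathcal R$ *exceptional at level $h$* if $R(t_h)>2^{h-1}$. By (8) and (10), such a level lies in $\mathcal L$. By (7), at most $2\kappa\omega_h$ ramps are exceptional at level $h$.

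For each $R$ and each maximal run $h',\dots,h$ of consecutive levels at which it is exceptional, form the *band* $(2^{h'-1},R(t_h)]$. Maximality gives $R(t_h)\le R(t_{h+1})\le2^h$. So the band lies in $(2^{h'-1},2^h]$, and the bands of $R$ are disjoint.

The *block* of a band is the function whose value at $\tau$ is the length of the part of the band below $R(\tau)$. A block is a ramp. It has reached its full, positive height by time $t_h$. Number all blocks $R_1,\dots,R_A$, with runs $h_a',\dots,h_a$, so that $h_1\ge\dots\ge h_A$.

Let $\lambda_j$ be $\hat g_j^S$ minus the blocks of station $j$, and let $\lambda=\sum_j\lambda_j$. Each ramp $R$ contributes to $\lambda(\tau)$ the length of $(0,R(\tau)]$ outside its bands. Thus each $\lambda_j$ is nonnegative and nondecreasing. We prove three bounds:
$$\lambda(\tau)+\sum_{a:\,h_a\le h}R_a(\tau)\le\kappa W_h(\tau)\quad\text{for }\tau\le t_{h+1},\tag{11}$$
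$$\delta\lambda\le\sigma,\tag{12}$$
$$\sum_{a:\,R_a(\tau)>0}2^{h_a'-2}\le\lambda(\tau).\tag{13}$$

For (11), let $z\in(2^h,R(\tau)]$, say $z\in(2^{l-1},2^l]$ with $l>h$. Then $R(t_l)\ge R(\tau)\ge z$. So $R$ is exceptional at $l$, and $z$ lies in a band whose top level exceeds $h$. Thus $R$ contributes at most $\min\{R(\tau),2^h\}$ to the left side, and (7) applies.

For (12), fix $\tau\ge1$. If there is a largest $h$ with $t_h<\tau$, then (11) gives $\lambda(\tau)\le\kappa W_h(\tau)$. Otherwise $t_h<\tau$ for all $h$, and (7) gives the same bound for large $h$. In both cases $t_h<\tau$ yields $W_h(\tau)\le4\sigma(\tau)/\varepsilon$.

For (13), suppose that a block $R_a$ of $R$ is positive at $\tau$. The interval $(2^{h_a'-2},2^{h_a'-1}]$ lies below $R(\tau)$. It meets no band of $R$, since $R$ is not exceptional at level $h_a'-1$. Different blocks of $R$ give disjoint intervals.

**Step 4: the template.** Put
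$$b_a=h_a-h_a'+\big\lceil\log_2\big(16(1+\omega_{h_a})/\delta\big)\big\rceil .$$
Each pair $(R,h)$ with $R$ exceptional at $h$ accounts for $O(1+\omega_h)$ in $\sum_ab_a$. There are at most $2\kappa\omega_h$ such pairs at level $h$. So (9) gives $\sum_ab_a\le c_0L$ for a constant $c_0$, and this is the constant that defines $B$.

Our choice gives $2e_a\le\frac\delta2\,2^{h_a'-2}$. By (12) and (13),
$$\sum_{a:\,R_a(\tau)>0}2e_a\le\sigma(\tau)/2.\tag{14}$$

Run Algorithm 1 with these $h_a$ and $b_a$, choosing the ramp $R_a$ in round $a$. Then $\varphi_a\ge R_a$. We show by induction that
$$V_a:=\lambda+\frac\sigma2+\sum_{a'>a}\big(R_{a'}+2e_{a'}\mathbf 1[R_{a'}>0]\big)\ \le\ r_a .$$
In particular, the choice is never abandoned. The case $a=0$ follows from (8) and (14).

For round $a$, write $h=h_a$. By (10), (11) and (14),
$$V_{a-1}(t_h)\le\kappa W_h(t_h)+\sigma(t_h)\le(\kappa+1)\omega_h2^h\le M_a.\tag{15}$$
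Since $V_a$ is nondecreasing, it suffices to prove $V_a(\tau)+\varphi_a(\tau)\le r_{a-1}(\tau)$ for each $\tau$. There are three cases.

- If $R_a(\bar\tau)=0$, then $\varphi_a(\tau)=0$, and the claim follows from $V_a\le V_{a-1}$.
- If $R_a(\bar\tau)>0$ and $r_{a-1}(\tau)<M_a$, then $r_{a-1}$ varies by less than $e_a$ on the cell of $\tau$. Hence
$$V_a(\tau)+\varphi_a(\tau)\le V_{a-1}(\bar\tau)-e_a\le r_{a-1}(\bar\tau)-e_a\le r_{a-1}(\tau).$$
- If $r_{a-1}(\tau)\ge M_a$, put $\tau'=\max\{\tau,t_h\}$. The block $R_a$ is at full height at $\tau'$, so $V_a(\tau)+\varphi_a(\tau)\le V_{a-1}(\tau')$. This is at most $r_{a-1}(\tau)$, by induction if $\tau'=\tau$ and by (15) otherwise.

At the end we have $r\ge\lambda+\sigma/2$. By (12) and the definition of $\sigma$,
$$\lambda\le\frac{r}{1+\delta/2}\le\Big(1-\frac\delta3\Big)r,\qquad\frac\eta2U_H\le r\le U_H.\tag{16}$$

**Step 5: the requests.** Let $U_H(\tau)>0$ and $0\le z\le U_H(\tau)$. The least $h$ with $2^h\ge\max\{z,\eta U_H(\tau)/(2n)\}$ lies in $\mathcal L$. By (16), rounding $z$ up or down to $\mathbb F$ therefore changes it by at most $\frac2Q\max\{z,r(\tau)/n\}$.

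In particular, the periods cover exactly the times with $U_H(\tau)>0$, and $c_\ell\ge(1-2/Q)r(\tau)$ on period $\ell$. Outside the periods, $\lambda=0$.

Let $I_j$ be the set of indices of the blocks of station $j$. Let $x_{j\ell}$ be $\lambda_j(\tau_\ell)$ rounded up to $\mathbb F$, where $\tau_\ell$ is the last time of period $\ell$. These sequences are nondecreasing, and properties 1 and 2 hold. Finally, $m\le n$, (16) and $\delta/3\ge7/Q$ give
$$\sum_jx_{j\ell}\le\Big(1-\frac\delta3+\frac4Q\Big)r(\tau_\ell)\le\Big(1-\frac3Q\Big)r(\tau_\ell)\le\Big(1-\frac1Q\Big)c_\ell .$$
This proves property 3 and shows that the requests are valid. ∎

**Lemma IV.6.** *Suppose a selection from all $m$ lists has load $y^*\in[0,1]^\Delta$. Then Select returns a selection of the same value whose load $y$ satisfies $y_\ell<y_\ell^*+1/Q$ for all $\ell$. The number of labels is $2^{O(\Delta)}$.*

*Proof.* Put $\beta_0=(b^\circ+10)\Delta$. There are at most $2^{\beta_0+\Delta}$ vectors $b$, and for each of them at most $8^\Delta4^{\beta_0}$ vectors $z$. This bounds the number of labels.

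We follow the given selection station by station, and now write $y^*$ for the load of its current prefix. We maintain a stored selection with the value of that prefix and with load $y$, together with a label $(b,z)$, such that
$$\alpha_\ell:=z_\ell-y_\ell>0,\qquad\beta_\ell:=y_\ell^*+1/Q-z_\ell>0\qquad(\ell=1,\dots,\Delta),$$
$$\Phi:=\sum_\ell\Big[b_\ell+2^{-b_\ell}\Big(\frac1{\alpha_\ell}+\frac1{\beta_\ell}\Big)\Big]\le(b^\circ+2)\Delta+8\|y^*\|_1.\tag{17}$$
Initially take $b_\ell=b^\circ$ and $z_\ell=2^{-b^\circ}$.

Let $x$ be the vector of the next option of the given selection. Work in one coordinate and omit its index. While $2^{-b}(1/\alpha+1/\beta)\ge2$, increase $b$ by one. This does not increase $\Phi$, and $z$ remains a multiple of $\theta=4^{-b-1}$. Afterwards $\alpha,\beta>2^{-b-1}\ge2\theta$.

Round $x$ at random to an adjacent multiple $\hat x$ of $\theta$, so that $\xi=\hat x-x$ has mean zero. Then $|\xi|<\theta$ and $\mathbb E\xi^2\le\theta x$. Add $x$ to $y$ and to $y^*$, and add $\hat x$ to $z$. The two gaps become $\alpha+\xi$ and $\beta-\xi$, which are positive. Moreover,
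$$\mathbb E\frac1{\alpha+\xi}=\frac1\alpha+\mathbb E\frac{\xi^2}{\alpha^2(\alpha+\xi)}\le\frac1\alpha+\frac{2\theta x}{\alpha^3}\le\frac1\alpha+4\cdot2^bx,$$
and likewise for $\beta$.

Over all coordinates, $\Phi$ thus grows by at most $8\|x\|_1$ in expectation. Fix an outcome that satisfies (17). The resulting pair $(b,z)$ is a label, since $\sum_\ell b_\ell\le\Phi\le(b^\circ+10)\Delta$ and $0<z_\ell<2$.

The extended selection competes for this label and its value. The selection that Select marks has no larger $\sum_\ell2^{-b_\ell}/\alpha_\ell$, and the other terms of $\Phi$ do not depend on $y$. So the marked selection satisfies the invariant. After the last station, $y_\ell<z_\ell<y_\ell^*+1/Q$. ∎

The random choices in Lemmas IV.5 and IV.6 serve only to prove existence. The algorithm makes none.

**Proposition IV.7.** *Let the values be integers in $[0,n/\varepsilon]$, let $U$ have order $q_0$, and let $0<\gamma\le1$. Suppose that, for budgets of any fixed order, the subroutine runs in polynomial time and obtains at least a fraction $\gamma$ of the optimum. Then PBS runs in polynomial time and obtains at least a fraction $\gamma(1-4\varepsilon)$ of the optimum of $Z(U)$.*

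*Proof. Revenue.* Consider the set $H$ of Lemma IV.3 and the template and requests of Lemma IV.5. By (3), the subroutine earns at least $\gamma v(S_j)$ on the request of station $j$.

By Lemma IV.6, Select returns a selection of value at least $\gamma v(S)$ with the following loads. In each coordinate $a\le A$, the load is an integer below $1+1/Q$, so $\varphi_a$ is used at most once. In each period coordinate, the load is below 1.

By (4), the chosen shares sum to at most $U_H$. By (2) and (3), the recorded set is feasible for $Z(U)$. Its value is at least
$$v(H)+\gamma v(S)\ge\gamma(1-3\varepsilon)(1-\varepsilon)v(S^*)\ge\gamma(1-4\varepsilon)v(S^*).$$

*Running time.* There are $N^{O(1)}$ sets $H$. For each of them, $U_H$ and every $\Gamma_j$ have order $O(1)$. By Lemma IV.2, $\mathcal L$ lies in $O(1)$ intervals of $O(\log N)$ consecutive integers. Hence $L$, $B$, $|\mathbb F|$ and $\Delta$ are all $O(\log N)$.

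Step 1 of Algorithm 1 has $2^{O(L+B)}$ choices, because the levels are listed in order. Round $a$ has at most $4^{b_a}+1$ cells. The function $\varphi_a$ is determined by $\lceil D/e_a\rceil$ and by which of the inequalities
$$\mu\bar\tau-\nu\le le_a\qquad(l=0,\dots,4^{b_a})$$
hold at the cell ends $\bar\tau$. These inequalities define $2^{O(b_a)}$ lines in the $(\mu,\nu)$-plane. An arrangement of $w$ lines has $O(w^2)$ faces, which can be listed in polynomial time. So there are $2^{O(b_a)}$ choices of $\varphi_a$, and $2^{O(L+B)}=N^{O(1)}$ templates in all.

The sequence in a request is nondecreasing and has at most $|\mathbb F|$ terms. So a template has at most $2^{A+2|\mathbb F|}=N^{O(1)}$ requests.

Next we bound the order of the shares. For each of the $O(1)$ intervals that cover $\mathcal L$, take the number $2^{h-B}/Q$, where $h$ is the least integer of the interval. Every value of a $\varphi_a$, and every element of $\mathbb F$, is an integer multiple of one of these numbers, with coefficient $N^{O(1)}$. Thus every share $u$, and hence every $u^j$, has order $O(1)$. The subroutine calls therefore take polynomial time.

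Finally, Select handles $2^{O(\Delta)}=N^{O(1)}$ labels and $O(n^2)$ total values. All numbers that arise have polynomial bit length. ∎

*Proof of Theorem IV.1.* Since $v_{\max}\le\mathrm{OPT}$, scaling the values loses at most $\varepsilon\,\mathrm{OPT}$. Apply Proposition IV.7 with $\gamma=1$ to the inner runs. It shows that $Z_0$ is solved to a fraction $1-4\varepsilon$ in polynomial time, for budgets of any fixed order. Apply it again to the outer run, with $q_0=1$ and $\gamma=1-4\varepsilon$. The revenue is at least
$$(1-\varepsilon)(1-4\varepsilon)^2\,\mathrm{OPT}\ge(1-9\varepsilon)\,\mathrm{OPT},$$
and Lemma III.1 provides the schedule. ∎

## V. Hardness Results

### A. The Effect of the Time Horizon

**Theorem V.1.** *There is an $\varepsilon_0>0$ such that the following holds for every fixed $s\ge1$. Unless P = NP, no algorithm that is polynomial in $n$, $\log T$ and the bit length of the data always finds a feasible set of value at least $(1-\varepsilon_0)\mathrm{OPT}$. This holds even for instances with slackness $s$ and with $K_j<C_j$ for all $j$.*

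*Proof.* For some $\varepsilon_1>0$, it is NP-hard to approximate maximum independent set in cubic graphs within a factor $1-\varepsilon_1$ [13]. Take a cubic graph with $\nu$ vertices, edges numbered $1,\dots,\mu$ where $\mu=3\nu/2$, and independence number $\alpha\ge\nu/4$. Put
$$c=2\nu+3,\qquad C_{\rm total}=c-1+2\nu=2(c-2),\qquad T_0=\lceil s\rceil c^\mu,\qquad T=T_0+c^\mu .$$
Each vertex has a station with limit $c$, holding these EVs of value 1:

- a *vertex EV* with rate 2, demand $2c^\mu$ and deadline $T$;
- for each incident edge $e$, an *edge EV* with rate $c-1$, demand $(c-1)^2c^{e-1}$ and deadline $T_0+c^e$.

One more station holds a *blocker* with deadline $T_0$, demand $C_{\rm total}T_0$ and rate $\lceil s\rceil C_{\rm total}$. The limit of that station exceeds this rate by one. The blocker has value $4\nu$, which is the total value of all other EVs. The instance has polynomial bit length, has slackness $s$, and satisfies $K_j<C_j$.

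Suppose the blocker is chosen. Then all other charging happens after $T_0$, and a chosen vertex EV draws 2 in every later slot. Since $(c-1)^2c^{e-1}>(c-2)c^e$, its station can serve no edge EV. The same inequality shows that the global limit excludes serving both EVs of one edge.

Conversely, any choice that obeys these two rules is feasible. Charge the EV of edge $e$ at full rate during $(T_0+c^{e-1},T_0+c^e]$. At most one edge EV is then active in any slot.

Let $I$ be the set of vertices whose vertex EVs are chosen, and let $e(I)$ count the edges inside $I$. The best revenue with the blocker and this $I$ is $4\nu+\mu+|I|-e(I)$. Removing one endpoint of each such edge gives an independent set of size at least $|I|-e(I)$. Hence $\mathrm{OPT}=4\nu+\mu+\alpha\le23\alpha$.

For $\varepsilon_0\le1/4$, a set of value at least $(1-\varepsilon_0)\mathrm{OPT}$ has value above $4\nu$ and so contains the blocker. It yields an independent set of size at least $(1-23\varepsilon_0)\alpha$. Take $\varepsilon_0=\varepsilon_1/23$. ∎

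### B. The Effect of the Accuracy Parameter

The next reduction adapts that of Kulik and Shachnai [14] for two-dimensional knapsack.

**Theorem V.2.** *Unless FPT = W[1], no algorithm obtains revenue $(1-\varepsilon)\mathrm{OPT}$ in time $\psi(1/\varepsilon)$ times a fixed polynomial in the input length, for any computable $\psi$. This holds even for $m=1$, $T=2$ and $s=1$.*

*Proof.* Given positive integers $x_1,x_2,\dots$, each at most a target $x_0$, deciding whether exactly $w$ of them sum to $x_0$ is W[1]-hard with parameter $w$ [15]. Put
$$z_i=wx_i-x_0,\qquad M=wx_0,\qquad X=6wM,\qquad C_1=C_{\rm total}=wX+3wM .$$
Note that $|z_i|\le M$. For each $x_i$, create an EV with $d_i=2$, $D_i=2X+3M-z_i$ and $k_i=X+3M-2z_i$. Then $D_i\le2k_i$ and $f_i(1)=X+z_i$. Add an extra EV with deadline 1, whose demand and rate are $3wM$. All values are 1.

By Lemma III.1, a set $S$ is feasible exactly when $F_S(1)\le C_1$ and $F_S(2)\le2C_1$. Since $(w+1)(X-M)>C_1$, at most $w$ ordinary EVs fit. For $w$ ordinary EVs together with the extra one, the two conditions read $\sum z_i\le0$ and $\sum z_i\ge0$. So $\mathrm{OPT}=w+1$ for a yes-instance, and $\mathrm{OPT}\le w$ otherwise. Taking $\varepsilon=1/(w+2)$ distinguishes the two cases. ∎

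## VI. Conclusion

When all EVs are available at the start, revenue maximization under local and global peak limits has a deterministic approximation scheme that is polynomial in the input length and the number of slots. This removes the dependence of the ratio in [1] on the number of stations, the slackness and the charging rates. Under standard assumptions, the scheme cannot be made polynomial in $\log T$, and its exponent cannot be made independent of $\varepsilon$. We leave open the best dependence of the exponent on $\varepsilon$, and the case of different arrival times, where Lemma III.1 no longer applies.
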